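# Boundedness and finite-time blow-up of the transmembrane potential in the cardiac Bidomain equations, with an application to implicit time discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence estimates for implicit Bidomain solvers assume that the voltage derivative of the ionic current stays bounded along the solution, although the model has no maximum principle. This assumption is examined here for insulated three-dimensional tissue.

A maximum norm estimate is proved on Lipschitz domains with measurable, uniformly elliptic conductivities. It gives global bounded solutions when the ionic current is the sum of a monotone current of arbitrary growth, superlinear currents whose conductances vary at a bounded relative rate, and a remainder of moderate growth.

Some restriction on the gating is necessary. Suppose that the two conductivity tensors are smooth near an interior point and are not proportional there. Then an explicit passive membrane, with one voltage-dependent gate, a threshold conductance and an exponential current-voltage law, makes the potential blow up in finite time for an open set of large data.

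Under $H^2$ elliptic regularity and for a constant initial potential, both conclusions have counterparts for the decoupled implicit finite element scheme with lumped mass.

## 1. Introduction

The purpose of this paper is to give conditions under which the transmembrane potential $v$ of the Bidomain model stays bounded, and to show that it need not. The model couples the intra- and extracellular potentials of cardiac tissue to membrane variables $w$ through an ionic current $I_{\rm ion}(v,w)$.

The question comes from solver theory. Huynh, Pavarino and Scacchi [9] analyze BDDC and FETI-DP preconditioners for the Newton systems of a decoupled implicit scheme, studied earlier in [16]. Their condition number estimate contains an upper bound $K_M$ for $\partial_vI_{\rm ion}$, which is taken to be independent of the mesh [9, Lemma 3.2]. For superlinear currents this requires control of $v$ in the maximum norm. Barnafi, Huynh, Pavarino and Scacchi make a similar assumption, and remark that the lack of a maximum principle prevents its proof [1, footnote to (H3)].

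Global weak solutions were constructed in [3, 5], and local strong solutions in [3, 6]. The global boundedness results known to us use growth restrictions. Veneroni [24] treats Hodgkin–Huxley and Luo–Rudy currents, which grow linearly in $v$, and Hieber and Prüss [8] treat the FitzHugh–Nagumo cubic. Matano and Mori [12] obtain maximum norm bounds for a cell-level model from a quasipositivity principle. For the Bidomain operator, the failure of the maximum principle can destabilize planar fronts [15]. We know of no earlier example in which it produces a singularity.

The main result is such an example. Consider the membrane

$$
I_{\rm ion}(v,w)=(w-\tfrac12)_+^2\,(e^v-1),\qquad \partial_tw=w_\infty(v)-w,\tag{1}
$$

where $w_\infty$ is smooth and nondecreasing, equal to $0$ for $v\le1$ and to $1$ for $v\ge2$. The current has the sign of $v$ and is nondecreasing in $v$. In the Monodomain model, therefore, $\|v(t)\|_\infty$ never increases. We prove three results.

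- **Blow-up (Theorem 5.1).** If the conductivity tensors are smooth near an interior point and not proportional there, the Bidomain system with membrane (1) blows up in finite time for an open set of large data.
- **Boundedness (Theorems 4.1 and 4.2).** An ungated monotone current cannot cause blow-up, however fast it grows. Neither can a superlinear current whose conductance varies at a bounded relative rate. Such currents may be added to the Rogers–McCulloch model, and the conductivities need only be measurable.
- **The solver (Theorem 6.1).** Under the assumptions of Section 3, if the exact solution is bounded, then $K_M$ is uniformly bounded for small mesh size and time step. For the blow-up solutions of (1), $K_M$ diverges under refinement.

The blow-up is a cascade of virtual electrodes: with unequal anisotropy, a sink of current raises the potential in certain directions [19]. We repeat this effect at infinitely many scales. Sign-changing kernels also underlie the elliptic counterexample of Maz'ya and Nazarov [13], and blow-up for designed defocusing nonlinearities is known for wave systems [21]. The boundedness proof combines Stampacchia's truncation method with a smoothing estimate of Brezis.

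Sections 2 and 3 describe the model and the scheme. Section 4 proves the maximum norm estimate, Section 5 proves blow-up, and Section 6 returns to the solver.

## 2. The Bidomain system

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain. The tensors $D_i,D_e$ are measurable and symmetric, with eigenvalues in $[\sigma_m,\sigma_M]\subset(0,\infty)$. In units where the capacitance per volume is one, the system is

$$
\begin{cases}
\partial_tv-\operatorname{div}(D_i\nabla u_i)+I_{\rm ion}(v,w)=I_{\rm app},\\
-\partial_tv-\operatorname{div}(D_e\nabla u_e)-I_{\rm ion}(v,w)=-I_{\rm app},\\
\partial_tw=R(v,w),\qquad v=u_i-u_e,
\end{cases}\tag{2}
$$

with zero-flux boundary conditions and $\int_\Omega u_e=0$. The stimulus $I_{\rm app}\in L^\infty(0,\infty;L^2(\Omega))$ crosses the membrane. Purely extracellular stimuli, as used in [9], are not treated. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$.

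The functions $I_{\rm ion}$ and $R$ are locally Lipschitz on $\mathbb R\times\mathcal W$, where $\mathcal W$ is a product of open intervals. The datum $w_0$ is measurable, with values in a compact set $\mathcal W_0\subset\mathcal W$. We always assume:

**(H)** For all $K$ and $T$, the solutions of $w'=R(v(t),w)$ with $w(0)\in\mathcal W_0$ and $|v|\le K$ stay, for $t\le T$, in a compact subset of $\mathcal W$ that depends only on $K$ and $T$.

A component $w_j$ is a *gate* if it starts in $[0,1]$ and obeys $\partial_tw_j=\alpha_j(v)(1-w_j)-\beta_j(v)w_j$ with $\alpha_j,\beta_j\ge0$. It then stays in $[0,1]$. A membrane is *passive* if all its variables are gates and $vI_{\rm ion}\ge0$.

Let $a_{i,e}(u,\varphi)=\int_\Omega D_{i,e}\nabla u\cdot\nabla\varphi$, and let $A_{i,e}$ be the associated Neumann operators. The Bidomain operator $\mathcal A$ of [3] is the nonnegative self-adjoint operator of the form

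$$
\mathfrak a(v,v)=\min\{a_i(u_i,u_i)+a_e(u_e,u_e):u_i-u_e=v\},\qquad v\in H^1(\Omega).
$$

For $v\in D(\mathcal A)$, the minimizing pair satisfies

$$
a_i(u_i,\varphi_i)+a_e(u_e,\varphi_e)=(\mathcal Av,\varphi_i-\varphi_e)\qquad\forall\,\varphi_i,\varphi_e\in H^1(\Omega).\tag{3}
$$

In particular, $\mathcal A$ annihilates constants, and $\mathcal A^{-1}=A_i^{-1}+A_e^{-1}$ on functions of mean zero.

Let $v_0\in D(\mathcal A)$. A *bounded solution* on $[0,T]$ is a pair $(v,w)\in C([0,T];L^\infty)$, with values in a compact subset of $\mathbb R\times\mathcal W$, that satisfies the equation for $w$ and

$$
v(t)=e^{-t\mathcal A}v_0+\int_0^te^{-(t-s)\mathcal A}\big(I_{\rm app}-I_{\rm ion}(v,w)\big)\,ds.\tag{4}
$$

Then $v\in H^1(0,T;L^2)\cap L^2(0,T;D(\mathcal A))$, and (2) holds with the minimizing pair. We denote by $T_*$ the supremum of the times $T$ for which a bounded solution exists.

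## 3. The implicit scheme

The assumptions of this section are used only in Section 6.

**a) Finite elements.** Let $\Omega$ be a polyhedron, and let $V_h$ be the $P_1$ or $Q_1$ space on a shape-regular, quasi-uniform mesh. Assume that

$$
\|A_{i,e}^{-1}F\|_{H^2}\le C\|F\|\qquad\text{for }F\text{ of mean zero}.
$$

This holds, for example, for constant tensors on a convex domain. Assume also that $v_0$ is constant, that $w_0$ is continuous on $\overline\Omega$, and that $\partial_vI_{\rm ion}$ is locally Lipschitz.

To describe mass lumping, partition $\Omega$ into one cell for each nodal basis function $\varphi_p$. The cell lies in the support of $\varphi_p$ and has measure $\int\varphi_p$. For $y\in V_h$, let $\bar y$ be the step function with the same nodal values. The lumped inner product is $(\bar y,\bar z)$, and $\|\bar y-y\|\le Ch\|\nabla y\|$.

Let $P_h$ be the $L^2$ projection onto these step functions. Define the self-adjoint operator $\mathcal A_h$ on them by

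$$
(\mathcal A_h\bar y,\bar y)=\min\{a_i(u_i,u_i)+a_e(u_e,u_e):u_i,u_e\in V_h,\ u_i-u_e=y\}.
$$

**b) Decoupled time stepping.** Put $t_n=n\tau$, and start from the nodal values of the data. After elimination of $u_i$ and $u_e$, the scheme of [9] becomes

$$
\begin{aligned}
w^{n+1}-\tau R(v^n,w^{n+1})&=w^n,\\
(1+\tau\mathcal A_h)v^{n+1}+\tau I_{\rm ion}(v^{n+1},w^{n+1})&=v^n+\int_{t_n}^{t_{n+1}}P_hI_{\rm app}\,dt.
\end{aligned}\tag{5}
$$

**c) Newton iteration.** The second equation is solved by Newton's method, with iterates $v^{n+1,k}$ and $v^{n+1,0}=v^n$. The constants $K_m$ and $K_M$ of [9] are lower and upper bounds for $\partial_vI_{\rm ion}$ at these iterates. The hypothesis stated there is $1+\tau\partial_vI_{\rm ion}\ge c>0$.

## 4. Maximum norm estimate

Two classical results will be used.

**Proposition 4.1** (Stampacchia; [10, Ch. II, Lemma B.1]). *Let $\nu\ge0$ be nonincreasing, with $\nu(l)\le B^6(l-k)^{-6}\nu(k)^2$ for $l>k\ge k_0$. Then $\nu(l)=0$ for $l>k_0+4B\nu(k_0)^{1/6}$.*

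**Proposition 4.2** (Brezis [4, Théorème 3.2]). *Let $\mathcal B$ be the subdifferential of a proper, convex, lower semicontinuous functional on a Hilbert space. Suppose that $\mathcal B$ is single-valued and densely defined, and let $S(t)$ be the semigroup of $z'+\mathcal Bz=0$. Then, for $t>0$, we have $S(t)x\in D(\mathcal B)$ and*

$$
\|\mathcal BS(t)x\|\le\|\mathcal By\|+t^{-1}\|x-y\|\qquad\forall\,y\in D(\mathcal B).
$$

We consider currents of the form

$$
\Psi(x,s,v)=f(v)+\sum_{k=1}^{N_g}g_k(x,s)\phi_k(v),\tag{6}
$$

under the following conditions, none of which limits the growth in $v$.

- The functions $f$ and $\phi_k$ are locally Lipschitz and vanish at $0$, and $f$ is nondecreasing.
- On each half-line, $\phi_k(v)/v$ is nonnegative and nondecreasing in $|v|$.
- The $g_k\ge0$ are bounded, measurable and absolutely continuous in $s$, with $|\partial_sg_k|\le\Lambda g_k$.

**Theorem 4.1.** *Let $0<r\le1$ and $\Lambda r\le1$. Suppose that $v\in H^1(t-r,t;L^2)\cap L^2(t-r,t;D(\mathcal A))$ is essentially bounded and solves $\partial_sv+\mathcal Av+\Psi(x,s,v)=F$. Then*

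$$
\|v(t)\|_\infty\le C\Big(r^{-3/4}\|v(t-r)\|+r^{1/4}\operatorname*{ess\,sup}_{t-r<s<t}\|F(s)\|\Big),\tag{7}
$$

*where $C$ depends only on $\Omega$ and $\sigma_m$.*

For the next statement, put $m(t)=\sup_{s\le t}\|v(s)\|_\infty$.

**Theorem 4.2.** *Let $I_{\rm ion}=f(v)+\sum_kg_k(w)\phi_k(v)+J(v,w)$, with $f,\phi_k$ as above and $g_k\ge0$ locally Lipschitz. Suppose that for each $T$ there is a constant $C_T$ with the following property. Along the solution, for $t<\min(T,T_*)$, we have $|\partial_tg_k(w)|\le C_Tg_k(w)$, and one of these conditions holds:*

- **(J1)** *$\|J(v,w)(t)\|\le C_T(1+m(t))$;*
- **(J2)** *$|J|\le C_T(1+|v|)^p$ with $1\le p<7/3$, and $vJ\ge-C_T(1+v^2)$.*

*Then $T_*=\infty$.*

Both theorems rest on the next lemma. Its point is that the stationary system for the pair $(u_i,u_e)$ is cooperative, even though the equation for $v$ has no maximum principle.

**Lemma 4.1.** *For all $0\le V\in L^\infty(\Omega)$ and $v\in D(\mathcal A)$,*

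$$
\|v\|_\infty\le C\big(\|(\mathcal A+V)v\|^{3/4}\|v\|^{1/4}+\|v\|\big),
$$

*where $C$ depends only on $\Omega$ and $\sigma_m$.*

*Proof.* Put $F=(\mathcal A+V)v$ and $Y=\|u_i\|_{L^6}+\|u_e\|_{L^6}$. We have $\mathfrak a(v,v)\le(F,v)$, $\int u_e=0$ and $\int u_i=\int v$. The Sobolev–Poincaré inequality therefore gives

$$
Y\le C(\|F\|^{1/2}\|v\|^{1/2}+\|v\|).
$$

Let $U=\max(u_i,u_e)$ and $\nu(k)=|\{U>k\}|$. Test (3) with $\varphi_{i,e}=(u_{i,e}-k)_+$. Since $Vv(\varphi_i-\varphi_e)\ge0$ and $|\varphi_i-\varphi_e|\le(U-k)_+$,

$$
\sigma_m\|\nabla(U-k)_+\|^2\le\|F\|\,\|(U-k)_+\|_{L^6}\,\nu(k)^{1/3}.
$$

We may assume $Y>0$. Set $k_0=(\|F\|Y)^{1/2}+(2/|\Omega|)^{1/6}Y$, so that $\nu(k_0)\le(Y/k_0)^6\le|\Omega|/2$. For $k\ge k_0$, the function $(U-k)_+$ vanishes on half of $\Omega$, and Sobolev–Poincaré yields

$$
(l-k)\nu(l)^{1/6}\le\|(U-k)_+\|_{L^6}\le C\|F\|\nu(k)^{1/3}\qquad(l>k).
$$

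By Proposition 4.1,

$$
U\le k_0+C\|F\|Y/k_0\le C\big((\|F\|Y)^{1/2}+Y\big).
$$

The same argument applies to $(-u_i,-u_e)$. The bound on $Y$ and Young's inequality finish the proof. ∎

Taking $V=0$ gives $D(\mathcal A)\subset L^\infty$ and

$$
\|e^{-t\mathcal A}\|_{L^2\to L^\infty}\le C(1+t^{-3/4}).\tag{8}
$$

**Lemma 4.2.** *Bounded solutions are unique, and $T_*>0$. If $T_*<\infty$, then $m(t)\to\infty$ as $t\uparrow T_*$.*

*Proof.* We *truncate* the model by composing $I_{\rm ion}$ and $R$ with the projection onto a compact box in $\mathbb R\times\mathcal W$. The truncated model is globally Lipschitz. By (8), its integral equations define a contraction on $C([0,T];L^\infty)$ with weight $e^{-\lambda t}$, for large $\lambda$. Its unique global solution solves (2) as long as it stays in the box. This gives local existence and uniqueness.

If $T_*<\infty$ and $m$ is bounded, then (H) confines the solution to a compact set. Truncation to a box containing this set in its interior continues the solution past $T_*$, a contradiction. ∎

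*Proof of Theorem 4.1.* Outside an interval containing $0$ and the range of $v$, continue $f$ and $\phi_k(v)/v$ as constants. This preserves the hypotheses and makes $\Psi$ globally Lipschitz in $v$.

Put $N=\operatorname{ess\,sup}\|F\|$ and $b=\|v(t-r)\|+rN$. Testing the equation with $v$ gives

$$
\int_{t-r}^t(\Psi(s,v),v)\,ds\le b^2/2.\tag{9}
$$

**The frozen operator.** The operator $\mathcal Bz=\mathcal Az+\Psi(\cdot,t,z)$, with domain $D(\mathcal A)$, satisfies the assumptions of Proposition 4.2, and $\mathcal B0=0$. Moreover, $\mathcal Bz-\mathcal Bz'=(\mathcal A+V)(z-z')$, where $V\ge0$ is a bounded difference quotient. Lemma 4.1 gives

$$
\|z-z'\|_\infty\le C\big(\|\mathcal Bz-\mathcal Bz'\|^{3/4}\|z-z'\|^{1/4}+\|z-z'\|\big).\tag{10}
$$

For $j\ge0$, set $s_j=t-2^{-j}r$ and $z_j(s)=S(s-s_j)v(s_j)$.

**Comparison in $L^2$.** Let $\phi$ be one of the $\phi_k$, let $\lambda\ge1$, and let $0\le g/\lambda\le g'\le\lambda g$. We claim that

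$$
(g\phi(\xi)-g'\phi(\xi'))(\xi-\xi')\ge-\frac{(\lambda-1)^2}{4\lambda}\,g\phi(\xi)\xi.\tag{11}
$$

This is clear if $\xi\xi'\le0$. Otherwise write $\xi'=\rho\xi$ with $\rho>0$. By the monotonicity of $\phi(v)/v$, the left side is at least $g\phi(\xi)\xi$ times

$$
(1-\lambda\rho)(1-\rho)\quad\text{if }\rho\le1,\qquad(\rho/\lambda-1)(\rho-1)\quad\text{if }\rho\ge1.
$$

Both quadratics have minimum $-(\lambda-1)^2/(4\lambda)$, which proves (11).

For $s\in[s_j,t]$, apply (11) with $g=g_k(x,s)$, $g'=g_k(x,t)$ and $\lambda=\exp(2^{-j})$. Then $(\lambda-1)^2/(4\lambda)\le4^{-j}$, and so

$$
\frac12\frac d{ds}\|v-z_j\|^2\le N\|v-z_j\|+4^{-j}(\Psi(s,v),v).
$$

Let $d_j=\sup_{[s_j,t]}\|v-z_j\|$. By (9), $d_j^2\le2^{1-j}bd_j+4^{-j}b^2$. Hence $d_j\le3\cdot2^{-j}b$.

**Summation in $L^\infty$.** Let $L_j=\sup_{[s_{j+1},t]}\|\mathcal Bz_j\|$. Proposition 4.2 with $y=0$ gives $L_0\le2b/r$. With $y=z_j(s_{j+1})$ it gives

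$$
L_{j+1}\le L_j+\frac{d_j}{2^{-j-2}r}\le L_j+\frac{12b}r.
$$

Thus $L_j\le12(j+1)b/r$. By (10),

$$
\|z_0(t)\|_\infty\le Cbr^{-3/4},\qquad\|z_{j+1}(t)-z_j(t)\|_\infty\le Cbr^{-3/4}(j+1)^{3/4}2^{-j/4}.
$$

These bounds are summable, and $z_j(t)\to v(t)$ in $L^2$. Therefore $\|v(t)\|_\infty\le Cbr^{-3/4}$, which is (7). ∎

*Proof of Theorem 4.2.* Suppose that $T_*<\infty$. Take $T=T_*$, and fix $0<r_0<\min(1,T_*,1/C_T)$. We apply (7) with $F=I_{\rm app}-J$.

Under (J1), for $r\le r_0$ and $r\le t<T_*$,

$$
m(t)\le m(r)+Cr^{-3/4}m(t-r)+Cr^{1/4}(1+m(t)).
$$

Choose $r$ with $Cr^{1/4}\le1/2$. Finitely many iterations then bound $m$ on $[0,T_*)$.

Under (J2), testing with $v$ bounds $\|v\|$ on $[0,T_*)$. Hence $\|F(s)\|\le C(1+m(t))^{p-1}$ for $s\le t$. The choice $r=r_0(1+m(t))^{1-p}$ gives

$$
m(t)\le m(r_0)+C(1+m(t))^{3(p-1)/4},
$$

and the exponent is less than one. In both cases Lemma 4.2 is contradicted. ∎

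**Remark 4.1.** Condition (J1) holds for gated currents of linear growth, however fast the gates are.

It also holds for the Nernst term of the Luo–Rudy model [11]. The calcium equation has the form $c'=-a(t)(v-E_0+E_1\log c)+k(c_0-c)$, with $a\ge0$ and $E_1,k,c_0>0$. The sign of the right side gives $|\log c|\le C(1+m)$.

For the Rogers–McCulloch model [17], let $f$ be the cubic plus $\lambda v$, with $\lambda$ large, and let $J=(\eta_1w-\lambda)v$. In the energy estimate, the quartic term absorbs $\eta_1v^2|w|$ up to $Cw^2$. So $\|w\|$ is bounded on finite intervals, and (J1) follows.

In each case, any current of type (6) may be added.

## 5. Finite-time blow-up

Let $\mathrm{OP}^m$ denote the pseudodifferential operators of order $m$ and type $(1,0)$ on a flat three-dimensional torus $\mathbb T$. We recall two standard facts.

**Proposition 5.1.**

(a) *For $m>-3$, the kernel of an operator in $\mathrm{OP}^m$ is smooth off the diagonal and bounded by $C|x-y|^{-3-m}$. The constant is uniform on bounded subsets of $\mathrm{OP}^m$* [20, Ch. VI, §4].

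(b) *If $Q$ is a classical, elliptic, self-adjoint, nonnegative operator of order two, then $\{e^{-sQ}:0\le s\le1\}$ is bounded in $\mathrm{OP}^0$.*

Part (b) is the functional calculus [22, Ch. XII, §1] for the first-order operator $(1+Q)^{1/2}$ of [18], applied to the bounded family of order-zero symbols $e^{-s(\lambda^2-1)}$. Related heat kernel bounds are proved in [7].

In this section $I_{\rm app}=0$ and all membrane variables are gates. For gate values in $[0,1]$, we assume the following.

- **(B1)** $I_{\rm ion}=\Phi(v,w_1)+J(v,w)$, with $|J|\le C_J(1+|v|)$ and $\Phi\ge0$. Moreover, $\Phi=0$ unless $v>0$ and $w_1>1/2$.
- **(B2)** The rates of $w_1$ satisfy $0\le\alpha_1,\beta_1\le1$. For some $v_s$, they saturate: $\alpha_1=1$ and $\beta_1=0$ for $v\ge v_s$.
- **(B3)** There are $\gamma,C_1>0$ such that $v\le C_1s^{-\gamma}+s\,\Phi(v,w_1)$ whenever $s>0$ and $w_1\ge\frac12+s$.

Saturating rates are used, for instance, in the Mitchell–Schaeffer model [14]. The membrane (1) satisfies (B1)–(B3) for every $\gamma>0$, with $\Phi=(I_{\rm ion})_+$. So does its $C^\infty$ variant, with conductance $\exp(-\log^2(w-\frac12))$ for $w>\frac12$. The current $(w_1-\frac12)_+^kv_+^p$ satisfies (B3) when $p\ge1+(k+1)/\gamma$.

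**Theorem 5.1.** *Let $D_i,D_e$ be $C^\infty$ near $x_0\in\Omega$, and suppose that $D_e(x_0)$ is not a multiple of $D_i(x_0)$. There is $\gamma>0$, depending only on $\Omega$ and the tensors, with the following property.*

*For every membrane satisfying (B1)–(B3) with this $\gamma$, there are $M_0,\eta>0$ and a nonempty open set $\mathcal O\subset C^2(\overline\Omega)$ of functions with values in $(0,\frac12)$, such that if*

$$
w_1(\cdot,0)\in\mathcal O,\qquad v_0\in D(\mathcal A),\qquad\|v_0-M\|_\infty\le\eta M\ \text{ for some }M\ge M_0,
$$

*then $T_*\le1$ and $\limsup_{t\uparrow T_*}\|v(t)\|_\infty=\infty$.*

The proof uses the sign of the heat kernel. Let $B_j=B(x_0,j\varrho)$, where $\varrho\le1$ is so small that $\overline{B_3}\subset\Omega$ and the tensors are smooth near $\overline{B_3}$. Embed $B_3$ in a torus $\mathbb T$, and extend the tensors smoothly and elliptically. The Bidomain operator of $\mathbb T$ is

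$$
\widetilde{\mathcal A}=A_i(A_i+A_e)^{-1}A_e,
$$

where the inverse is taken to be zero on constants. Let $\Gamma_s(x,y)=\Gamma_s(y,x)$ be the kernel of $e^{-s\widetilde{\mathcal A}}$.

**Lemma 5.1.** *For $0<s\le1$,*

$$
\|e^{-s\widetilde{\mathcal A}}\|_{L^2\to L^\infty}\le Cs^{-3/4},\qquad\sup_y\int_{\mathbb T}|\Gamma_s(x,y)|\,dx\le C.\tag{12}
$$

*In suitable orthonormal coordinates $y=(y_1,y')$, there are $\delta\in(0,\frac14]$, $\varepsilon\in(0,1]$, $r_1\in(0,\varrho/3)$ and $c_0>0$ such that*

$$
\Gamma_s(x_*+x,x_*+y)\le-c_0\,s\,|y|^{-5}\tag{13}
$$

*whenever $|x_*-x_0|\le r_1$, $|y|\le r_1$, $|y'|\le\delta|y_1|$, $|x|\le\delta|y|$ and $0<s\le\varepsilon|y|^2$.*

*Proof.* **Kernel expansion.** The operator $\widetilde{\mathcal A}$ is classical and elliptic of order two. Its principal symbol is

$$
q=\frac{q_iq_e}{q_i+q_e},\qquad q_{i,e}(x,\xi)=D_{i,e}(x)\xi\cdot\xi.
$$

Let $\kappa(x,\cdot)$ be the inverse Fourier transform of $q(x,\cdot)$. Away from the origin it is smooth, real, even and homogeneous of degree $-5$. By Proposition 5.1(a), the kernel of $\widetilde{\mathcal A}$ near $x_0$ is $\kappa(x,x-y)+O(|x-y|^{-4})$.

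By Proposition 5.1(b), the family $\widetilde{\mathcal A}^je^{-s\widetilde{\mathcal A}}$ is bounded in $\mathrm{OP}^{2j}$. Taylor's formula in $s$, to first order, gives $|\Gamma_s(x,y)|\le Cs|x-y|^{-5}$. To second order it gives, for distinct $x,y$ near $x_0$,

$$
\Gamma_s(x,y)=-s\,\kappa(x,x-y)+O\big(s|x-y|^{-4}+s^2|x-y|^{-7}\big).\tag{14}
$$

The proof of (8) applies on $\mathbb T$ and gives the first bound in (12). By duality and the semigroup property, $|\Gamma_s|\le Cs^{-3/2}$. Using this for $|x-y|\le\sqrt s$, and the off-diagonal bound elsewhere, proves the second.

**Sign.** The average of $q(x_0,\cdot)$ over rotations is a multiple of $|\xi|^2$, whose transform is supported at the origin. Hence $\kappa(x_0,\cdot)$ has mean zero on the unit sphere.

Suppose that it vanished there. Then $q(x_0,\cdot)$ would be a polynomial, so $q_i+q_e$ would divide $q_iq_e$. A definite quadratic form is irreducible over $\mathbb R$. Thus $q_i+q_e$ would divide $q_i$ or $q_e$, and the tensors would be proportional at $x_0$.

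So $\kappa(x_0,\cdot)$ is positive in some direction, which we take as the first axis. For small $\delta$ and $x$ near $x_0$, we then have $\kappa(x,z)\ge c|z|^{-5}$ on the cone $|z'|\le3\delta|z_1|$. Under the conditions of (13), the vector $z=x-y$ lies in this cone, and $\frac34|y|\le|z|\le\frac54|y|$. For small $r_1$ and $\varepsilon$, the error terms in (14) are absorbed. ∎

*Proof of Theorem 5.1.* Write $\mu=\Phi(v,w_1)\ge0$. We choose the data so that this current flows only where the kernel, seen from one point, is negative. The current at each scale then raises the potential at all smaller scales.

**Localization.** Consider a bounded solution on $[0,T]$, where $T\le1$, $M\ge1$ and $\|v_0-M\|_\infty\le\eta M$ with $\eta\le1$. Since $\mu v\ge0$, the energy estimate gives

$$
\sup_{t\le T}\|v\|^2+\int_0^T\big(\|u_i\|_{H^1}^2+\|u_e\|_{H^1}^2\big)\,dt\le CM^2.\tag{15}
$$

Take $\zeta\in C_c^\infty(B_3)$ equal to one on $B_2$. The commutators $H_{i,e}=[A_{i,e},\zeta]u_{i,e}$ vanish on $B_2$ and satisfy $\|H_{i,e}\|\le C\|u_{i,e}\|_{H^1}$. On $\mathbb T$,

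$$
\partial_t(\zeta v)+A_i(\zeta u_i)=-\zeta I_{\rm ion}+H_i,\qquad A_i(\zeta u_i)+A_e(\zeta u_e)=H_i+H_e.
$$

Put $\mathcal P=A_i(A_i+A_e)^{-1}\in\mathrm{OP}^0$. Eliminating $\zeta u_i$ and $\zeta u_e$ gives

$$
(\partial_t+\widetilde{\mathcal A})(\zeta v)=-\zeta\mu-\zeta J+H_i-\mathcal P(H_i+H_e).
$$

We evaluate Duhamel's formula on $B_1$.

- By (12), the initial term differs from $M$ by at most $C(\eta+T)M$, because $\zeta$ is smooth.
- By (12) and (15), $\zeta J$ contributes at most $CT^{1/4}M$.
- The kernels of $e^{-s\widetilde{\mathcal A}}$ and $e^{-s\widetilde{\mathcal A}}\mathcal P$ are uniformly bounded on $B_1\times(\mathbb T\setminus B_2)$, by Proposition 5.1. By (15), the commutators contribute at most $CT^{1/2}M$.

The constants do not depend on $\Phi$, $M$ or the initial gates. We can therefore fix $\eta$ and $T_0\le1/4$ so that, whenever $T\le2T_0$,

$$
v(x,t)\ge\frac M2-\int_0^t\!\!\int\Gamma_{t-t'}(x,y)\,\zeta(y)\mu(y,t')\,dy\,dt'\qquad\text{a.e. in }B_1\times(0,T).\tag{16}
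$$

**The initial gate.** Write $w_1(\cdot,0)=1-\frac12e^\theta$. With saturated rates, the gate would be $\bar w=1-\frac12e^{\theta-t}$, which passes $\frac12$ at time $\theta(x)$. The difference $d=\bar w-w_1$ satisfies

$$
\partial_td+d=(1-\alpha_1)(1-w_1)+\beta_1w_1.
$$

The right side lies in $[0,1]$ and vanishes when $v\ge v_s$. Hence

$$
0\le\bar w(x,t)-w_1(x,t)\le|\{t'\in(0,t):v(x,t')<v_s\}|.\tag{17}
$$

We give $\theta$ a saddle point. Set

$$
\psi(y)=\frac\varepsilon2\big(y_1^2-4\delta^{-2}|y'|^2-4r_0^{-2}|y|^4\big),
$$

with $r_0\le r_1$ so small that $|\psi|\le T_0/2$ for $|y|\le r_0$. Note that $\psi<0$ for $|y|>r_0/2$. Choose a smooth $\theta_0:\overline\Omega\to(0,\frac12)$ that equals $T_0-\psi(\cdot-x_0)$ on $B(x_0,r_0)$, exceeds $T_0$ elsewhere, and is constant outside $B(x_0,2r_0)$.

The critical point $x_0$ is nondegenerate. So every $\theta$ in a small $C^2$ neighbourhood of $\theta_0$ has a critical point $x_*$ near $x_0$, with $T:=\theta(x_*)\in(T_0/2,2T_0)$. Move the origin to $x_*$. If the neighbourhood is small enough, Taylor's formula and compactness give

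$$
|T-\theta(y)-\psi(y)|\le\tfrac\varepsilon8|y|^2\quad\text{for }|y|\le\tfrac34r_0,\qquad\theta>T\quad\text{elsewhere}.
$$

This neighbourhood defines $\mathcal O$.

There are two consequences. First, by (17) and (B1), $\mu$ vanishes unless $t>\theta(y)$. For $t<T$ it therefore vanishes outside

$$
\Sigma=\{(y,t):|y|\le r_0,\ |y'|\le\delta|y_1|,\ 0<T-t\le\varepsilon|y|^2\}.
$$

In particular, $\zeta\mu=\mu$. Second,

$$
T-\theta(x)\ge\tfrac\varepsilon5|x|^2\qquad\text{if }|x'|\le\tfrac\delta4|x_1|\text{ and }|x|\le r_0/8.\tag{18}
$$

Suppose now that $T_*>T$, and define

$$
X(\ell)=\frac M2+\frac{c_0}2\iint_{0<t\le T-\ell^2}\frac{T-t}{|y|^5}\,\mu(y,t)\,dy\,dt.
$$

Then $\mu$ is bounded, and

$$
\iint_\Sigma(T-t)|y|^{-5}\,dy\,dt\le\int_{|y|\le r_0}|y|^{-1}\,dy<\infty.
$$

So $X$ stays bounded as $\ell\to0$. We show that this is impossible for large $M$.

**Lower bound at scale $\ell$.** Put $L=5/\delta$. Fix $\ell_0\le1$ with $5\varepsilon^{-1/2}\ell_0\le r_0/8$ and $L^2\ell_0^2\le T_0/2$. For $\ell\le\ell_0$, define

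$$
\begin{aligned}
\mathcal I_\ell&=[T-L^2\ell^2,\,T-\ell^2],\\
U_\ell&=\{x:|x'|\le\tfrac\delta4|x_1|,\ 4\ell\le\sqrt\varepsilon\,|x|\le5\ell\},\\
N_\ell&=\{y:\sqrt\varepsilon\,|y|<L\ell\}\times\mathcal I_\ell.
\end{aligned}
$$

From here on, $c$ and $C$ depend only on the constants of Lemma 5.1.

Let $x\in U_\ell$ and $t<T$. Call a point $(y,t')\in\Sigma$ with $t'<t$ *far* if $\sqrt\varepsilon|y|\ge L\ell$. For far points we have $|x|\le\delta|y|$ and $t-t'\le\varepsilon|y|^2$. So (13) applies, and their contribution to (16) is nonnegative. Every point of $\Sigma$ with $t'<t$ and $T-t'\ge L^2\ell^2$ is far. In particular,

$$
v(x,t)\ge M/2\qquad\text{for }x\in U_\ell,\ t\le T-L^2\ell^2.\tag{19}
$$

Now let $t\in\mathcal I_\ell$. If $T-t'\ge4L^2\ell^2$, then $t-t'\ge(T-t')/2$. The points that are not far lie in $N_\ell$. Hence (13) and (16) give

$$
v(x,t)\ge X(2L\ell)-e(x,t),\qquad e(x,t)=\iint_{N_\ell\cap\{t'<t\}}|\Gamma_{t-t'}(x,y)|\,\mu\,dy\,dt'.\tag{20}
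$$

On $N_\ell$, the weight $(T-t)|y|^{-5}$ is at least $c\ell^{-3}$. Also $U_\ell\times\mathcal I_\ell\subset N_\ell$. By (12),

$$
\iint_{U_\ell\times\mathcal I_\ell}(e+\ell^2\mu)\le C\ell^2\iint_{N_\ell}\mu\le C\ell^5\big(X(\ell)-X(2L\ell)\big).\tag{21}
$$

**Upper bound at scale $\ell$.** Let $C_2=8^\gamma C_1+|v_s|$, and take $M\ge M_0:=\max(1,4C_2\ell_0^{-2\gamma})$. Then $M/2\ge v_s$. Consider

$$
Z_\ell=\{(x,t)\in U_\ell\times\mathcal I_\ell:v\le C_2\ell^{-2\gamma}+\ell^2\mu\}.
$$

We claim that, for almost every $x\in U_\ell$, the time section of $Z_\ell$ has measure at least $\ell^2/8$.

By (19), almost all times $t\le T-\ell^2$ with $v(x,t)<v_s$ lie in $\mathcal I_\ell$, and hence in that section. If these times have measure at least $\ell^2/8$, the claim holds.

Otherwise, take $t\in[T-2\ell^2,T-\ell^2]$. By (18), $T-\theta(x)\ge3\ell^2$. So $t-\theta(x)\ge\ell^2$ and $\bar w\ge\frac12+\ell^2/4$. By (17), $w_1\ge\frac12+\ell^2/8$. Condition (B3) with $s=\ell^2/8$ shows that $(x,t)\in Z_\ell$. This proves the claim, and so $|Z_\ell|\ge c\ell^5$.

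**Iteration.** Average (20) over $Z_\ell$ and use (21). We obtain

$$
X(2L\ell)\le C_2\ell^{-2\gamma}+C_3\big(X(\ell)-X(2L\ell)\big).\tag{22}
$$

The constant $C_3$ depends only on the constants of Lemma 5.1, and not on $\gamma$ or the membrane. We may therefore define $\gamma$ at the outset by

$$
(2L)^{2\gamma}=1+\frac1{2C_3}.
$$

Let $\ell_n=(2L)^{-n}\ell_0$. The inequality $X(\ell_{n-1})\ge2C_2\ell_n^{-2\gamma}$ holds for $n=0$, because $X\ge M/2$. If it holds for $n$, then (22) gives

$$
X(\ell_n)\ge\Big(1+\frac1{2C_3}\Big)X(\ell_{n-1})\ge2C_2\ell_{n+1}^{-2\gamma}.
$$

Thus $X(\ell_n)\to\infty$, a contradiction. Hence $T_*\le T\le1$, and Lemma 4.2 completes the proof. ∎

**Corollary 5.1.** *Let $D_{i,e}=\sum_{\bullet=l,t,n}\sigma^{i,e}_\bullet\,\mathbf a_\bullet\mathbf a_\bullet^T$, with constant positive coefficients and an orthonormal fiber frame that is smooth on some nonempty open set. Let $I_{\rm app}=0$. Then $T_*=\infty$ for every passive membrane and all data if and only if*

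$$
\sigma_l^i/\sigma_l^e=\sigma_t^i/\sigma_t^e=\sigma_n^i/\sigma_n^e.
$$

*Proof.* If the ratios agree, $\mathcal A$ is a multiple of $A_i$. Testing with $(\pm v-\|v_0\|_\infty)_+$ then gives $\|v(t)\|_\infty\le\|v_0\|_\infty$. If they differ, apply Theorem 5.1 to (1). ∎

For the conductivities used in [9], the three ratios are about $1.5$, $0.23$ and $0.047$.

**Remark 5.1.** The threshold in (1) is essential. Replace $(w-\frac12)_+^2$ by $w^2$, or add a positive constant to it. For the same data, the conductance then varies at a bounded relative rate on finite intervals. Theorem 4.2, with $\phi_1=(e^v-1)_+$ and bounded $J$, gives $T_*=\infty$. Conversely, (1) shows that the rate condition in that theorem cannot be dropped.

**Remark 5.2.** For (1), blow-up data can be reached from rest if separate intra- and extracellular stimuli are allowed. Let $V(t)$ be smooth, equal to $0$ for $t\le0$ and to $M$ for $t\ge0.1$. The gate $W$ driven by $V$ from $W=0$ reaches $\frac12$ at a time $t_d\ge\log2$. Set

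$$
(v,w)=(V,W)(t+t_d-\theta_0(x)),\qquad u_e=0,
$$

and let the stimuli for $t<0$ be the bounded residuals of the two equations. This state is at rest for $t\le-t_d$ and equals $(M,1-\frac12e^{\theta_0})$ at $t=0$. The saddle of $\theta_0$ is the point where the two imposed activation fronts collide.

## 6. Consequences for the implicit solver

**Theorem 6.1.** *Make the assumptions of Section 3, and fix $T>0$.*

(i) *Suppose that $T<T_*$. For all small $h$ and $\tau$, with no relation between them, (5) has a solution such that*

$$
\max_{t_n\le T}\big(\|v^n-v(t_n)\|_\infty+\|w^n-w(t_n)\|_\infty\big)\to0\qquad\text{as }(h,\tau)\to0.
$$

*The Newton iterates are well defined and satisfy $\|v^{n+1,k}-v^{n+1}\|_\infty\le(C\tau^{1/4})^{2^k-1}$. The constants $C$, $K_m$ and $K_M$ can be chosen independently of $h$, $\tau$, $n$ and $k$.*

(ii) *Suppose that $T\ge T_*$. Then no sequence of solutions of (5) with $(h,\tau)\to0$ stays in a compact subset of $\mathbb R\times\mathcal W$ for $t_n\le T$.*

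The proof needs a discrete form of (8). Put $E^n=(1+\tau\mathcal A_h)^{-n}P_h$ and $E(s)=E^{\lceil s/\tau\rceil}$, with $\tau\le1$.

**Lemma 6.1.** *For $0<t_n\le T+1$, we have $\|E^n\|_{L^2\to L^\infty}\le Ct_n^{-3/4}$. Moreover,*

$$
\int_0^T\|E(s)-e^{-s\mathcal A}\|_{L^2\to L^\infty}\,ds\to0\qquad\text{as }(h,\tau)\to0.
$$

*Proof.* Both operators preserve constants, so we work with functions of mean zero. Put $G=\mathcal A^{-1}$ and $G_h=\mathcal A_h^{-1}P_h$. By the discrete version of (3), $G_hF=\bar y$ with $y=y_i+y_e$. Here $y_{i,e}\in V_h$ have mean zero and solve

$$
a_{i,e}(y_{i,e},\varphi)=(F,\bar\varphi)\qquad\forall\,\varphi\in V_h.
$$

Strang's lemma and $H^2$ regularity give $\|y-GF\|_{H^1}\le Ch\|F\|$. Compare $y$ with the nodal interpolant of $GF$, using the inverse inequality $\|\varphi\|_\infty\le Ch^{-1/2}\|\varphi\|_{H^1}$ and the embedding $H^2\subset C^{0,1/2}$. This gives

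$$
\|G_h-G\|_{L^2\to L^\infty}\le Ch^{1/2}.\tag{23}
$$

Now let $F=\mathcal A_h\bar y$. Then $\|y\|_{H^1}^2\le C\|F\|\|\bar y\|$, and $h^2\|F\|\le C\|\bar y\|$ by an inverse inequality. Hence $\|GF\|_{H^1}^2\le C\|F\|\|\bar y\|$. Agmon's inequality $\|z\|_\infty^2\le C\|z\|_{H^1}\|z\|_{H^2}$ and (23) yield

$$
\|\bar y\|_\infty\le C\|\mathcal A_h\bar y\|^{3/4}\|\bar y\|^{1/4}.
$$

Since $\|\mathcal A_hE^n\|_{L^2\to L^2}\le1/t_n$, the first assertion follows.

Fix $s>0$, and let $n=\lceil s/\tau\rceil\ge2$. Write $E(s)=G_h\rho_\tau(G_h)$ and $e^{-s\mathcal A}=G\rho(G)$, where

$$
\rho_\tau(\nu)=\nu^{-1}(1+\tau/\nu)^{-n},\qquad\rho(\nu)=\nu^{-1}e^{-s/\nu}.
$$

Both functions extend continuously by zero at $\nu=0$, and $\rho_\tau\to\rho$ uniformly. The self-adjoint operators $G_h$ converge to $G$ in norm on $L^2$, so $\rho_\tau(G_h)\to\rho(G)$ in norm. With (23), this gives $E(s)\to e^{-s\mathcal A}$ in norm from $L^2$ to $L^\infty$. Dominated convergence finishes the proof. ∎

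*Proof of Theorem 6.1.* **Truncated models.** First let $I_{\rm ion}$ and $R$ be globally Lipschitz. For small $\tau$, both steps of (5) are uniquely solvable by contraction. Let $(v_\tau,w_\tau)$ equal $(v^j,w^j)$ on $(t_{j-1},t_j]$. Then

$$
v^n=v_0+\int_0^{t_n}E(t_n-s)\big(I_{\rm app}-I_{\rm ion}(v_\tau,w_\tau)\big)\,ds.\tag{24}
$$

Let $e_n$ be the maximum norm error of $(v^n,w^n)$. Subtract (4) from (24), and treat the integrated equation for $w$ in the same way. Lemma 6.1 and the uniform continuity of the exact solution give, uniformly in $n$,

$$
e_n\le o(1)+C\tau\sum_{j=0}^nt_{n-j+1}^{-3/4}e_j.
$$

In the norm $\max_ne^{-\lambda t_n}e_n$, the last term is an operator of norm at most $C(\tau^{1/4}+\lambda^{-1/4})$. It is absorbed for large $\lambda$ and small $\tau$. Thus $\max_ne_n\to0$.

**Removing the truncation.** For (i), truncate to a box whose interior contains the compact range of the exact solution. The discrete solutions eventually lie in this box, and so they solve the original scheme.

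For (ii), suppose that such a sequence exists, and truncate to a box containing it. Its uniform limit is the solution of the truncated system, which therefore stays in the box on $[0,T]$. This is a bounded solution of (2), contradicting $T\ge T_*$ and Lemma 4.2.

**Newton iterates.** Put $d^k=v^{n+1,k}-v^{n+1}$. For small $h$ and $\tau$, uniform convergence gives $\|d^0\|_\infty\le1$. If $\|d^k\|_\infty\le1$, then $\partial_vI_{\rm ion}$ is uniformly bounded at the iterate, and the Jacobian is invertible for small $\tau$. Moreover,

$$
(1+\tau\mathcal A_h)d^{k+1}=-\tau\,\partial_vI_{\rm ion}\,d^{k+1}+\tau\,O(|d^k|^2).
$$

Lemma 6.1 with $n=1$ gives

$$
\|d^{k+1}\|_\infty\le C\tau^{1/4}\big(\|d^{k+1}\|_\infty+\|d^k\|_\infty^2\big).
$$

Absorbing the first term and inducting on $k$ proves the remaining assertions. ∎

**Corollary 6.1.** *Make the assumptions of Section 3. Take the membrane (1), with tensors and data as in Theorem 5.1 and $v_0=M$. Then (5) is uniquely solvable, and $1+\tau\partial_vI_{\rm ion}\ge1$, for every $h$ and $\tau$. Nevertheless,*

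$$
\max_{t_n\le1}\|\partial_vI_{\rm ion}(v^n,w^n)\|_\infty\to\infty\qquad\text{as }(h,\tau)\to0.
$$

*Proof.* The first step of (5) is linear and preserves $[0,1]$, and the second is strongly monotone. For (1) we have $|I_{\rm ion}|\le\partial_vI_{\rm ion}+\frac14$. If the displayed quantity stayed bounded along a sequence, then (24) and Lemma 6.1 would bound $v^n$. This contradicts Theorem 6.1(ii). ∎

## 7. Conclusions

Passivity of the membrane does not keep the Bidomain potential bounded. For constant conductivity coefficients and smooth fibers, it does so for all membranes exactly when the anisotropy ratios are equal. Rapid growth of the current is harmless when that current is ungated and monotone, or is superlinear with a conductance varying at a bounded relative rate.

The mesh independence of $K_M$ therefore does not follow from the coercivity hypothesis of [9] for general ionic models. In the setting of Section 3, it does hold on finite time intervals and for fine discretizations of the models in Theorem 4.2. These include the Rogers–McCulloch model used in [9].

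The exponent $\gamma$ has not been computed, and no claim is made that blow-up starts from physiological amplitudes. Neither theorem decides the case of an exponential current multiplied by a positive variable with unbounded rates. That case includes the time-dependent outward current of Beeler and Reuter [2], and the sodium–calcium exchanger with dynamic concentrations in [23].
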